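# Typical and Exceptional Tradeoffs for Data and Risk in $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution is fixed and the data grows, how fast does the excess risk of $k$-means fall? The minimax rate is $n^{-1/2}$, and the rate $1/n$ is known under regularity conditions that are hard to check. We determine how common each rate is. Mix an *arbitrary* bounded distribution with an arbitrarily small amount of noise from a fixed finite-dimensional family. For almost every noise parameter, the excess risk is asymptotic to a constant times $1/n$, and Pollard's central limit theorem holds. For $1/2<\alpha<1$, the parameters at which the excess risk exceeds $n^{-\alpha}$ infinitely often have Hausdorff codimension at least $2(1-\alpha)$. One distribution shows that no procedure can improve this codimension for any $\alpha$, and that no rate $o(n^{-1/2})$ holds universally. We also give a stopping rule that certifies the excess risk under every distribution. Its use of data is optimal up to an iterated logarithm at every parameter, and up to a constant at almost every parameter.

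## 1 INTRODUCTION

Tradeoffs between space, time, data and risk all depend on how the estimation error decays with the sample size $n$. Lucic et al. [2015] show that coresets can turn extra data into shorter running times for $k$-means, provided that this error behaves like a power law and decays slowly enough. They verify these conditions on a distribution whose error has order $n^{-1/2}$ for all large $n$. That exponent comes from minimax theory, where the distribution may change with $n$, whereas along a tradeoff curve the distribution stays fixed. This raises a question: *among fixed distributions, how common is each exponent?*

**Related Work.** The minimax rate $n^{-1/2}$ is due to Bartlett et al. [1998], and Cao et al. [2026] determine its dependence on the number of centers. For fixed distributions, the closest results give sufficient conditions for faster rates. Pollard [1982] proves a central limit theorem assuming a continuous density, a unique optimum and a positive definite Hessian. Antos et al. [2005] obtain $O(1/n)$ for finite support and $O(\log n/n)$ under regularity conditions. Levrard [2015] obtains $O(1/n)$ under a margin condition; see also Le Gouic and Paris [2018]. These results do not say how many distributions they miss. Ben-David et al. [2007] connect tied optima to instability. In classification, lower bounds for fixed distributions go back to Antos and Lugosi [1998], and the universal rate $o(n^{-1/2})$ appears in Hanneke and Xu [2025].

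We borrow several ideas. Generic perturbations make optimization problems well posed (Spingarn and Rockafellar [1979], Beier and Vöcking [2006], Drusvyatskiy and Lewis [2011]), and our proof of second-order differentiability adapts a lemma of Jensen [1988]. Our dimension formula is the statistical counterpart of the Hölder spectrum of typical convex functions (Buczolich and Seuret [2018]). The stopping rule follows the ideas of localized risk bounds (Koltchinskii [2006]) and local minimax moduli (Chatterjee et al. [2016]).

**Our Contributions.** We prove that the conclusions of the fast-rate theory hold for almost every bounded distribution, with no assumption of margin, smoothness or uniqueness. We then find the exact worst-case size of the exceptional set for every slower exponent, with a lower bound that applies to all procedures. Finally, we show that the required sample size can be found from the data. The main tool is the optimal risk, viewed as a concave function of the distribution. We show that its curvature in finitely many fixed directions controls the statistical difficulty of $k$-means.

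## 2 THE STATISTICAL $k$-MEANS PROBLEM

Fix $k\ge2$ and $d\ge1$. After scaling, all distributions live on $K=[0,1]^d$. For centers $c\in\mathscr C=K^k$ and a distribution $Q$, define the loss, risk and excess risk by

$$f_c(x)=\min_j|x-c_j|^2,\qquad R_Q(c)=\int f_c\,dQ,\qquad \Delta_Q(c)=R_Q(c)-\min_{\mathscr C}R_Q.$$

Let $\rho(c,c')$ be the Euclidean distance in $\mathbb R^{kd}$, minimized over relabelings of the centers.

A *procedure* maps $n$ independent samples to centers $\tilde c_n\in\mathscr C$, possibly at random. Its error is $\mathcal E_n(Q)=\mathbf E\,\Delta_Q(\tilde c_n)$. This includes every method based on truncation or summarization. Write $R_n$ for the empirical risk and $\hat c_n$ for a measurable minimizer of it. The error of $\hat c_n$ is the *estimation error* $\varepsilon_{\mathsf{est}}(n;Q)$.

The following observation is of a standard kind (cf. Shapiro [1991]).

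**Proposition 1** (Fixed Distributions). *For every $Q$, we have $\varepsilon_{\mathsf{est}}(n;Q)=o(n^{-1/2})$.*

The lower bound in Proposition 3 of Lucic et al. [2015] must therefore be read in the minimax sense. Moreover, a coreset guarantee of order $s^{-1/2}$ at size $s$ cannot verify their Condition (b) for any fixed distribution. Their conditional tradeoff theorem and their experiments are not contradicted, but the exponent they need has to be found another way.

## 3 PERTURBING A DISTRIBUTION

There is no Lebesgue measure on the set of all distributions. As in the theory of prevalence (Hunt et al. [1992], Anderson and Zame [2001]), we fix finitely many directions and ask for a property to hold almost everywhere along them, from *every* starting point.

Let

$$L=(d+1)\binom{k(k-1)+2d}{d}.$$

Let $\phi_1,\dots,\phi_D$ be an $L^2(K)$-orthonormal basis of the polynomials of degree at most $L$ with integral zero. Put

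$$p_t=1+\sum_{i=1}^Dt_i\phi_i,\qquad T=\Big\{t\in\mathbb R^D:\min_Kp_t>0\Big\}.$$

The set $T$ is open and convex. It is bounded because each $p_t$, $t\in T$, has $L^1$ norm one. Given any distribution $\mathbf P$ and a noise level $\sigma\in(0,1]$, define

$$\mathbf P_t=(1-\sigma)\mathbf P+\sigma p_t\,dx,\qquad t\in T.\tag{1}$$

Each $\mathbf P_t$ is within total variation $\sigma$ of $\mathbf P$. This is a mixture, so for $\sigma<1$ it retains all atoms and singularities of $\mathbf P$.

**Definition 1.** *For $1/2<\alpha<1$, the slow set of a procedure is*

$$S_\alpha=\{t\in T:\ \mathcal E_n(\mathbf P_t)\ge n^{-\alpha}\text{ for infinitely many }n\}.$$

Our lower bounds allow the procedure to know $\mathbf P$ and $\sigma$. Our upper bounds use neither.

## 4 ANALYSIS

Informally, the answer to our question is as follows.

**Main Result** (Spectrum of Rates). *Almost every distribution has rate $1/n$. Being as slow as $n^{-\alpha}$ infinitely often is an event of codimension at least $2(1-\alpha)$, and no procedure can guarantee a larger codimension.*

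Section 4.1 treats the typical case and Section 4.2 the exceptions. Complete proofs are in the Appendix.

### 4.1 Typical Rates

**Theorem 1.** *The following hold for every $\mathbf P$ and every $\sigma\in(0,1]$.*

*(a) For almost every $t\in T$, the optimal centers $c^\star$ of $\mathbf P_t$ are unique up to labels, and the risk has a second-order expansion at $c^\star$ with positive definite Hessian $H$. Let $\Sigma$ be the covariance of $\nabla_cf_{c^\star}(X)$ under $\mathbf P_t$. With $\hat c_n$ labeled to be closest to $c^\star$,*

$$\sqrt n\,(\hat c_n-c^\star)\Rightarrow N(0,H^{-1}\Sigma H^{-1}),\qquad n\,\varepsilon_{\mathsf{est}}(n;\mathbf P_t)\to\tfrac12\operatorname{tr}(H^{-1}\Sigma)>0.$$

*(b) There is a constant $C=C(k,d,\sigma)$, independent of $\mathbf P$, such that for $t$ uniform on $T$, all $n\ge1$ and all $x>0$,*

$$\mathbf E_t\,\varepsilon_{\mathsf{est}}(n;\mathbf P_t)\le\frac Cn,\qquad \Pr_t\Big\{\sup_m m\,\varepsilon_{\mathsf{est}}(m;\mathbf P_t)>x\Big\}\le\frac Cx.$$

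*(c) For every procedure, the set of $t$ with $\mathcal E_n(\mathbf P_t)=o(1/n)$ has measure zero.*

In particular, the power-law Condition (c) of Lucic et al. [2015] holds almost everywhere, with exponent one. Their Condition (b) then calls for coresets with approximation error $O(1/s)$.

*Proof sketch.* The optimal risk $V(t)$ is a minimum of affine functions of $t$, so it is concave. Polynomial moments of $f_c$ determine $c$ stably. Hence two distant, nearly optimal solutions force $V$ to bend. This bounds the excess risk by a second difference of $V$ at scale $n^{-1/2}$. Second differences of a concave Lipschitz function at scale $r$ have average $O(r^2)$. □

### 4.2 Exceptional Rates

Write $\dim$ for Hausdorff dimension.

**Theorem 2.** *(a) For every $\mathbf P$, $\sigma$ and $\alpha\in(1/2,1)$, the slow set of the empirically optimal centers satisfies*

$$\dim S_\alpha\le D-2(1-\alpha).$$

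*(b) There is $\sigma_0(k,d)>0$ such that for each $\sigma\le\sigma_0$, some $\mathbf P$ has the following property. For every procedure, every $\alpha\in(1/2,1)$ and every nonempty open $O\subseteq T$,*

$$\dim(S_\alpha\cap O)\ge D-2(1-\alpha).$$

*(c) For the same $\mathbf P$, every procedure and every sequence $\kappa_n=o(n^{-1/2})$, the set of $t$ with $\mathcal E_n(\mathbf P_t)>\kappa_n$ infinitely often is a dense $G_\delta$ subset of $T$.*

Part (c) shows that Proposition 1 is best possible, already for two centers on a line. It also shows that measure and category disagree. Within one family, almost every member has rate $1/n$, while a topologically generic member comes as close to the minimax rate as prescribed, infinitely often.

*Proof sketch.* At a slow parameter, the Laplacian of $V$ must put unusually large mass on small balls, which gives (a). For (b) and (c), we place atoms at the dyadic points of a segment joining two clusters. An optimal boundary never passes through an atom, so it must jump over them as $t$ varies. This creates kinks in $V$ at every scale. Within distance $n^{-1/2}$ of a kink, no procedure can tell which side it is on. □

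**Extensions** The upper bounds do not depend on adding new points. Reweighting the distribution also suffices.

**Proposition 2** (Reweighting). *Suppose that $\mathbf P$ gives no mass to hyperplanes. Replace (1) by $\mathbf P_t=p_t\mathbf P$, where the $\phi_i$ form an orthonormal basis of the centered polynomials of degree at most $L$ in $L^2(\mathbf P)$, and $T=\{t:\|p_t-1\|_{L^\infty(\mathbf P)}<1/2\}$. For a sufficiently large $L$, Theorem 1, Theorem 2(a) and Theorem 3 below remain true. Here $L$ and the constants may depend on $\mathbf P$.*

## 5 DATA-DRIVEN STOPPING

A learner does not know whether its distribution is typical. The TRAM algorithm of Lucic et al. [2015] grows its sample until a validation set confirms a given *total* risk. We instead ask for a given *excess* risk, which must be certified without knowing the optimum. In this section we count samples, not computation.

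Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. Call a sequential procedure *valid* if, under every distribution $Q$ on $K$, it stops almost surely and returns centers with $\Delta_Q\le\varepsilon$ with probability at least $1-\delta$. Let $N$ be the number of samples it reads, and define

$$\Gamma_Q(\varepsilon)=\max\left\{\frac{\rho(c,c^\star)^2}{(\varepsilon+\Delta_Q(c))^2}:\ c\in\mathscr C,\ c^\star\text{ optimal for }Q\right\}.$$

The constant $C_0=C_0(k,d)$ below is that of Lemma 1 in the Appendix.

**Algorithm** Certified truncation

1. **Input:** Excess risk $\varepsilon$; failure probability $\delta$.
2. **For** $i=1,2,\dots$, extend the sample to size $n_i=2^i\lceil1/\varepsilon\rceil$ and compute $\hat c=\hat c_{n_i}$.
3. Set $\lambda_i=C_0\sqrt{\log(2i(i+1)/\delta)/n_i}$ and
$$\hat\varepsilon_i=\max_{c\in\mathscr C}\big[R_{n_i}(\hat c)-R_{n_i}(c)+\lambda_i\rho(c,\hat c)\big].$$
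4. **Output** $\hat c$ at the first stage with $\hat\varepsilon_i\le\varepsilon$.

**Theorem 3.** *(a) The algorithm is valid. For every $Q$, writing $\Gamma=\Gamma_Q(\varepsilon)$,*

$$\mathbf EN\le C(k,d)\,\Gamma\,\big[\log(1/\delta)+\log\log(16+\varepsilon\Gamma)\big].$$

*(b) For every $\mathbf P$, $\sigma$ and $t\in T$, there is $a_t>0$ such that, for all small enough $\varepsilon$, every valid procedure satisfies $\mathbf EN\ge a_t\Gamma_{\mathbf P_t}(\varepsilon)\log(1/\delta)$ under $\mathbf P_t$.*

*(c) For almost every $t$, we have $\Gamma_{\mathbf P_t}(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

For fixed $\delta$ and almost every $t$, the algorithm thus uses only a constant factor more data than an oracle that knows the curve $\varepsilon_{\mathsf{est}}(\cdot\,;\mathbf P_t)$. At a parameter with two distinct optima, $\Gamma$ has order $\varepsilon^{-2}$. There, every valid procedure needs the square of the typical sample size.

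## 6 CONCLUSIONS

For fixed distributions, the typical estimation error of $k$-means is $1/n$, and the exceptions at exponent $\alpha$ have worst-case codimension exactly $2(1-\alpha)$. A single stopping rule adapts to all of these cases. Our constants come from compactness arguments, and we have not determined their dependence on $k$, $d$ and $\sigma$. We also leave open the smallest sufficient degree $L$, and whether the iterated logarithm in Theorem 3 is necessary.

## Appendix

### Preliminaries [Optimal Centers and Sampling Noise]

Let $W_j(c)$ be the Voronoi cells of $c$, with ties broken by index. For a finite signed measure $\nu$ on $K$, put

$$G_\nu(c)=\Big(2\int_{W_j(c)}(c_j-x)\,d\nu(x)\Big)_{j\le k}.$$

This is the gradient of $\int f_c\,d\nu$ whenever the centers are distinct and the cell boundaries are $|\nu|$-null. We identify a density on $K$ with its measure.

Projecting centers onto $K$ cannot increase the loss, so a minimizer $c^\star$ over $\mathscr C$ also minimizes over $\mathbb R^{kd}$. It satisfies the centroid condition $G_Q(c^\star)=0$. Keeping its partition while moving its centers gives

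$$0\le R_Q(c)-R_Q(c^\star)\le|c-c^\star|^2\qquad(c\in\mathbb R^{kd}).\tag{2}$$

If $Q$ has infinite support, then optimal centers are distinct, their cells have positive mass, and the cell boundaries have mass zero (Graf and Luschgy [2000], Theorems 4.1 and 4.2).

Let $\Lambda_n$ be the Lipschitz constant of $R_n-R_Q$ on $\mathscr C$. By symmetry it is also a Lipschitz constant for $\rho$.

**Lemma 1.** *There is $C_0=C_0(k,d)$ such that $\Pr\{\Lambda_n>x\}\le2e^{-nx^2/C_0^2}$ for all $Q$, $n$ and $x>0$.*

*Proof.* Let $Q_n$ be the empirical measure. By Fubini's theorem, the bisectors of Lebesgue-almost every $c$ are $(Q+Q_n)$-null. Hence $\Lambda_n\le\sup_{c\in\mathscr C}|G_{Q_n}(c)-G_Q(c)|$. Each coordinate is an empirical process indexed by bounded affine functions times indicators of intersections of at most $k-1$ halfspaces. These form a VC-subgraph class. Dudley's bound gives expectation $O(n^{-1/2})$ for the supremum, and the bounded differences inequality gives the tail. □

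Define the modulus

$$\omega_Q(\lambda)=\max\{\lambda\rho(c,c^\star)-\Delta_Q(c):\ c\in\mathscr C,\ c^\star\text{ optimal}\},\qquad\lambda\ge0.$$

It is convex and nondecreasing, with $\omega_Q(0)=0$. If $\Lambda_n\le\lambda$, then for every optimal $c^\star$,

$$\Delta_Q(\hat c_n)\le\lambda\rho(\hat c_n,c^\star)\le\omega_Q(2\lambda).\tag{3}$$

The first inequality follows from $R_n(\hat c_n)\le R_n(c^\star)$. It implies $\lambda\rho\le2\lambda\rho-\Delta_Q(\hat c_n)$, which gives the second.

### Proof of Proposition 1 [Fixed Distributions]

Let $\rho_n$ be the distance from $\hat c_n$ to the set of optimal centers. By (3), $\Delta_Q(\hat c_n)\le\Lambda_n\rho_n$, which tends to zero in probability. Compactness of $\mathscr C$ then gives $\rho_n\to0$ in probability, and boundedness gives $\mathbf E\rho_n^2\to0$. Therefore

$$\varepsilon_{\mathsf{est}}(n;Q)\le(\mathbf E\Lambda_n^2\,\mathbf E\rho_n^2)^{1/2}=o(n^{-1/2}).\qquad\square$$

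### Preliminaries [Moments and Curvature]

Write $R_t$, $\Delta_t$ and $\omega_t$ for the quantities of $\mathbf P_t$. We have

$$R_t(c)=R_0(c)+\langle t,\psi(c)\rangle,\qquad\psi_i(c)=\sigma\int_Kf_c\,\phi_i\,dx.$$

By dominated convergence, $\psi$ is $C^1$ wherever the centers are distinct. Denote its Jacobian by $\psi'$.

Let $\mathscr C_0$ consist of all optimal centers of all distributions (1), as $\mathbf P$ varies and $t$ ranges over $\overline T$. These distributions form a weakly compact set, and the risk is jointly continuous, so $\mathscr C_0$ is compact. They have infinite support, so each member of $\mathscr C_0$ has distinct centers. The set $\mathscr C_0$ depends only on $k,d,\sigma$.

**Lemma 2.** *The matrix $\psi'(b)$ is injective whenever $b\in\mathscr C$ has distinct centers. Moreover, there is $A=A(k,d,\sigma)$ such that*

$$\rho(c,b)\le A\|\psi(c)-\psi(b)\|_\infty\qquad(c\in\mathscr C,\ b\in\mathscr C_0).\tag{4}$$

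*Proof.* We first prove a claim. Suppose that $g$ is affine on each cell of an arrangement of at most $k(k-1)$ hyperplanes, and is orthogonal on $K$ to every $\phi_i$. Then $g$ is almost everywhere constant on $K$.

Subtract its mean, so that $g$ is orthogonal to all polynomials of degree at most $L$. The cells within $K$ are polytopes with at most $m=\binom{k(k-1)+2d}{d}$ vertices in total. Project the signed measure $g\mathbf 1_K\,dx$ onto any line. Between consecutive projections of vertices, the projected density $h$ is a polynomial of degree at most $d$. Indeed, there each slice of a cell keeps its combinatorial type and its vertices move affinely.

Thus $h$ changes sign at most $(d+1)m=L$ times, and some nonzero polynomial $q$ of degree at most $L$ has $qh\ge0$. Orthogonality gives $\int qh=0$, so $h=0$ almost everywhere. As this holds for every line, the Fourier transform of $g\mathbf 1_K$ vanishes. This proves the claim.

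The derivative of $f_b$ in a direction $\xi\ne0$ equals $2\langle\xi_j,b_j-x\rangle$ on $W_j(b)$. It is not almost everywhere constant, because every cell has positive volume in $K$. The claim gives $\psi'(b)\xi\ne0$.

Suppose that (4) fails for every $A$. Take pairs $c^l,b^l$, labeled so that $\rho(c^l,b^l)=|c^l-b^l|>0$, with $|\psi(c^l)-\psi(b^l)|/|c^l-b^l|\to0$. Along a subsequence, $c^l\to c$, $b^l\to b\in\mathscr C_0$ and $(c^l-b^l)/|c^l-b^l|\to\xi$. The functions $(f_{c^l}-f_{b^l})/|c^l-b^l|$ are uniformly bounded. Off the bisectors of $b$ they converge to a function $g$, which is orthogonal to every $\phi_i$.

If $c=b$, then $g$ is the nonconstant derivative above. Otherwise $\rho(c,b)=|c-b|>0$ and $g=(f_c-f_b)/|c-b|$. This is again nonconstant. Indeed, $|x-c_i|^2-|x-b_j|^2$ is constant on a set of positive measure only if $c_i=b_j$, so a constant $g$ would make $c$ a relabeling of $b$. Both cases contradict the claim. □

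For all $t\in\mathbb R^D$, define

$$V(t)=\min_{c\in\mathscr C}\big[R_0(c)+\langle t,\psi(c)\rangle\big],\qquad J_i(t,r)=2V(t)-V(t+re_i)-V(t-re_i).$$

The function $V$ is concave, and its Lipschitz constant is bounded independently of $\mathbf P$.

**Lemma 3.** *For $t\in T$ and $\lambda\ge0$, we have $\omega_t(\lambda)\le\max_iJ_i(t,A\lambda)$.*

*Proof.* Let $c\in\mathscr C$, and let $c^\star$ be optimal at $t$. For any $u\in\mathbb R^D$,

$$V(t+u)\le V(t)+\Delta_t(c)+\langle u,\psi(c)\rangle,\qquad V(t-u)\le V(t)-\langle u,\psi(c^\star)\rangle.$$

Add these and take $u=\pm re_i$ to get

$$J_i(t,r)\ge r|\psi_i(c)-\psi_i(c^\star)|-\Delta_t(c).$$

Now set $r=A\lambda$, maximize over $i$, and use (4). □

Finally, $\mathbf P_t\ge\sigma p_t\,dx$. Bounding relative entropy by $\chi^2$ gives

$$\mathrm{KL}(\mathbf P_{t'}\|\mathbf P_t)\le|t'-t|^2/\min_Kp_t\qquad(t,t'\in T).\tag{5}$$

By Pinsker's inequality,

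$$|t'-t|^2\le\frac{\min_Kp_t}{8n}\quad\Longrightarrow\quad\mathrm{TV}(\mathbf P_{t'}^n,\mathbf P_t^n)\le\frac14.\tag{6}$$

### Proof of Theorem 1 [Typical Rates]

**Uniform bounds** On a line parallel to $e_i$, the second derivative $-V''$ is a nonnegative measure $\nu$ of mass at most $2\max_{\mathscr C}|\psi_i|$, and

$$J_i(t,r)=\int(r-|s-t_i|)_+\,d\nu(s).$$

The integral of $J_i(\cdot,r)$ along the line is $r^2\nu(\mathbb R)$. Also, $\sup_rJ_i(t,r)/r^2$ is at most twice the Hardy–Littlewood maximal function of $\nu$. Put

$$M(t)=\sup_{\lambda>0}\omega_t(\lambda)/\lambda^2.$$

Integrate over the lines meeting the bounded set $T$. Lemma 3 and the weak-type maximal inequality give

$$\mathbf E_t\,\omega_t(\lambda)\le C\lambda^2,\qquad\Pr_t\{M(t)>x\}\le C/x.\tag{7}$$

By Lemma 1, $\sqrt n\Lambda_n$ is stochastically dominated by a subgaussian variable $Z$ whose law depends only on $k,d$. Hence (3) gives

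$$\varepsilon_{\mathsf{est}}(n;\mathbf P_t)\le\mathbf E_Z\,\omega_t(2Z/\sqrt n)\le4M(t)\,\mathbf EZ^2/n.$$

Together with (7), this proves (b).

It also follows that $M(t)<\infty$ almost everywhere. For such $t$, taking $\lambda=\rho(c,c^\star)/(2M(t))$ in the definition of $\omega_t$ gives

$$\Delta_t(c)\ge\frac{\rho(c,c^\star)^2}{4M(t)}.\tag{8}$$

In particular, the optimum is unique up to labels.

**Motion of the optimum** Fix $b\in\mathscr C_0$ and let $Y$ be the range of $\psi'(b)$, which has dimension $kd$. Choose $\tau>0$ such that $|\psi'(b)^\top u|\ge2\tau|u|$ on $Y$. Choose an open ball $U=B(b,r_0)$ so small that $\rho$ is the Euclidean distance on $U$ and $\|\psi'-\psi'(b)\|\le\tau$ on $B(b,3r_0)$.

Suppose that $t,t'\in T$ have minimizers $c,c'\in U$ and that $u=t'-t\in Y\setminus\{0\}$. Let $\xi$ be the unit vector along $\psi'(b)^\top u$. For $|c-c'|<h<2r_0$, inequality (2) gives

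$$\begin{aligned}\tau|u|h&\le\langle u,\psi(c+h\xi)-\psi(c)\rangle\\&=[R_{t'}(c+h\xi)-R_{t'}(c)]-[R_t(c+h\xi)-R_t(c)]\\&\le R_{t'}(c+h\xi)-R_{t'}(c')\le4h^2.\end{aligned}$$

Letting $h$ decrease to $|c-c'|$, we obtain

$$|t'-t|\le(4/\tau)|c'-c|.\tag{9}$$

Finitely many such balls $U$ cover $\mathscr C_0$.

**Second-order expansion** For each $x$, the function $f_c(x)-|c|^2$ is concave in $c$. Thus $R_0$ and all the $\psi_i$ are differences of convex functions. By Alexandrov's theorem, they all have second-order expansions outside one Borel null set $\mathcal N\subset\mathbb R^{kd}$. So does every $R_t$.

Consider the set of $t\in T$ with a minimizer in $\mathcal N\cap U$. It is the projection of a Borel set, hence Lebesgue measurable. By (9), its intersection with any translate of $Y$ is a Lipschitz image of a subset of $\mathcal N$, and so is null in that translate. By Fubini's theorem the set is null. Hence, for almost every $t$, the risk has a second-order expansion at $c^\star$. The centroid condition puts $c^\star$ in the interior of $\mathscr C$, so (8) makes the Hessian positive definite.

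**The limit law** We use Theorem 5.23 of van der Vaart [1998]. It gives the stated normal limit for a consistent empirical minimizer under three conditions: the loss is Lipschitz in the parameter with a square-integrable constant, it is almost surely differentiable at the optimum, and the risk has a second-order expansion there with nonsingular Hessian.

Our loss is uniformly Lipschitz on $\mathscr C$. Almost sure differentiability holds because optimal boundaries are null. Consistency follows from (3) and (8). The theorem applies, and the expansion shows that $n\Delta_t(\hat c_n)$ converges in law to a variable with mean $\frac12\operatorname{tr}(H^{-1}\Sigma)$. Since $n\Delta_t(\hat c_n)\le4M(t)n\Lambda_n^2$, Lemma 1 gives uniform integrability, so the means converge. Finally, $\operatorname{tr}\Sigma=4R_t(c^\star)>0$. This proves (a).

**Other procedures** Suppose that $n\mathcal E_n(\mathbf P_t)\to0$ on a set of positive measure. By Egorov's theorem, it has a subset $F$ of positive measure on which the convergence is uniform. Shrinking $F$, we may assume that $M(t)\le M_0$ and $\min_Kp_t\ge1/M_0$ on $F$, and that every $t\in F$ has a minimizer in the same ball $U$.

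By Steinhaus's theorem, $F-F$ contains a neighborhood of zero. For every large $n$ we can therefore find $t,t'\in F$ with $t'-t\in Y$ and $|t'-t|^2=1/(8M_0n)$. By (8) and (9), there is $a>0$, independent of $n$, such that $\Delta_t(c)+\Delta_{t'}(c)\ge a/n$ for all $c$. By (6),

$$\mathcal E_n(\mathbf P_t)+\mathcal E_n(\mathbf P_{t'})\ge3a/(4n).$$

This contradicts uniform convergence and proves (c). □

### Proof of Theorem 2 [Exceptional Rates]

**Upper bound** Fix $\gamma\in(2\alpha,2)$. The distributional Laplacian of the convex function $-V$ is a nonnegative Radon measure $\nu$. Let $F_\gamma$ be the set of $t\in T$ such that $\nu(B(t,r))>r^{D-2+\gamma}$ for arbitrarily small $r$. The Vitali covering lemma shows that $F_\gamma$ has finite $(D-2+\gamma)$-dimensional Hausdorff measure.

Take $t\in T\setminus F_\gamma$, with a minimizer $c^\star$, and put

$$g(u)=V(t)+\langle u,\psi(c^\star)\rangle-V(t+u).$$

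This function is convex and nonnegative, and $g(0)=0$. By the mean value formula for subharmonic functions, its average over the sphere of radius $2r$ is

$$\frac1{|S^{D-1}|}\int_0^{2r}\nu(B(t,s))\,s^{1-D}\,ds=O(r^\gamma)\qquad(r\to0).$$

Poisson's inequality bounds $g$ on the closed ball of radius $r$ by a constant times this average. Hence $J_i(t,r)=g(re_i)+g(-re_i)\le C_tr^\gamma$ for small $r$. Since $V$ is Lipschitz and $\gamma>1$, the same holds for all $r$ after increasing $C_t$.

Lemmas 1 and 3 and inequality (3) now give $\varepsilon_{\mathsf{est}}(n;\mathbf P_t)=O(n^{-\gamma/2})$. Thus $S_\alpha\subseteq F_\gamma$. Letting $\gamma$ decrease to $2\alpha$ proves (a).

**The distribution** Put $a_j=(\frac j{k+1},\frac12,\dots,\frac12)$ and $a=(a_1,\dots,a_k)$. Identify the segment from $a_1$ to $a_2$ with $[0,1]$. Call an odd multiple of $2^{-i}$ in $(0,1)$ a *point of level $i$*. Let $\mu$ give each such point mass $2^{1-i}/(i(i+1))$, for all $i\ge1$. Then $\mu$ is a probability measure with two properties:

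- Each point of level at most $j$ has mass at least $2^{-j}/j^2$.
- Each open dyadic interval of length $2^{-j}$ has mass at most $2^{-j}$.

Take

$$\mathbf P=\frac{1-\sigma}k\sum_j\delta_{a_j}+\sigma\mu.$$

Until $\sigma$ is fixed below, $O(\cdot)$ and $o(1)$ refer to $\sigma\to0$, uniformly over $T$.

Since $R_t(a)=O(\sigma)$, every minimizer lies within $O(\sqrt\sigma)$ of $a$ after relabeling. We always use this labeling. For $c$ near $a$, each $a_j$ lies in cell $j$. The segment is divided between cells 1 and 2 at a point $\theta(c)$, where $\theta$ is smooth and $\theta(a)=1/2$. At a minimizer, $\theta(c)$ is never dyadic, because optimal boundaries are null.

Let

$$\zeta=(a_2-a_1,\ a_2-a_1,\ 0,\dots,0)\in\mathbb R^{kd}.$$

Moving along $\zeta$ translates the bisector of the first two centers, so $\langle\nabla\theta,\zeta\rangle=1$. By Lemma 2, there is $v\in\mathbb R^D$, independent of $\sigma$, such that $\phi_v=\sum_iv_i\phi_i$ satisfies $G_{\phi_v}(a)=-\zeta$.

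**Comparing two minimizers** The centroid condition at $t$ reads

$$\frac{2(1-\sigma)^2}k(c-a)+\sigma(1-\sigma)G_\mu(c)+\sigma G_{p_t}(c)=0.\tag{10}$$

Let $c$ and $c'$ be minimizers at $t$ and $t+sv$, both in $T$. Let $w$ be the signed $\mu$-mass that passes from cell 2 to cell 1 when $c$ is replaced by $c'$. All of this mass lies within $o(1)$ of the midpoint of the segment. Therefore

$$G_\mu(c')-G_\mu(c)=-w(\zeta+o(1))+O(|c'-c|).$$

Corresponding cells of $c$ and $c'$ differ by volume $O(|c'-c|)$ in $K$, and $p_t$ is uniformly bounded. Therefore

$$G_{p_{t+sv}}(c')-G_{p_t}(c)=-s(\zeta+o(1))+O(|c'-c|).$$

Subtract the two instances of (10) and absorb the term $O(\sigma|c'-c|)$. This gives

$$c'-c=\frac{k\sigma}2\big[(s+w)\zeta+o(1)(|s|+|w|)\big].\tag{11}$$

Consequently,

$$\theta(c')-\theta(c)=\frac{k\sigma}2\big[s+w+o(1)(|s|+|w|)\big].\tag{12}$$

Put $y(c)=\langle v,\psi(c)\rangle$. Between $c$ and $c'$, its gradient is $\sigma(-\zeta+o(1))$. When $s=0$, equation (11) thus gives

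$$|y(c')-y(c)|=\frac{k\sigma^2}2|w|\,(|\zeta|^2+o(1)).\tag{13}$$

Now fix $\sigma$ so small that the $o(1)$ terms in (12) and (13) have absolute value at most $1/2$ and $|\zeta|^2/2$, respectively.

**Kinks at every scale** Suppose that no point of level at most $j$ lies between $\theta(c)$ and $\theta(c')$. Then both $|w|$ and $|\theta(c')-\theta(c)|$ are at most $2^{-j}$. By (12), $|s|<C_12^{-j}$ for a constant $C_1$ depending on $\sigma$.

Hence, on any segment $\{t+sv:0\le s\le C_12^{-j}\}\subset T$, minimizers at the two endpoints have values of $\theta$ on opposite sides of some point $z$ of level at most $j$. Consider the parameters on this segment that have a minimizer with $\theta\le z$, and those that have one with $\theta\ge z$. These two sets are closed and nonempty, and they cover the segment. So they share a parameter $t_0$.

Since $\theta\ne z$ at minimizers, $t_0$ has two minimizers that assign $z$ to different cells. For this pair, $|w|\ge2^{-j}/j^2$. By (13), their values $y_-<y_+$ of $y$ satisfy

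$$y_+-y_-\ge h_j:=c_12^{-j}/j^2,$$

where $c_1>0$ is a constant. Call such a $t_0$ a *kink of level $j$*.

**Error near a kink** Comparing with these two minimizers shows that, for every $c\in\mathscr C$ and small $s>0$,

$$\Delta_{t_0+sv}(c)\ge s\,(y(c)-y_-),\qquad\Delta_{t_0-sv}(c)\ge s\,(y_+-y(c)).$$

Fix a procedure and let $\bar y=(y_-+y_+)/2$. Under $\mathbf P_{t_0}$, one of the events $\{y(\tilde c_n)\ge\bar y\}$ and $\{y(\tilde c_n)\le\bar y\}$ has probability at least $1/2$. By (6), it keeps probability at least $1/4$ at $t_0+sv$ whenever $|s|\le r_n:=c_2n^{-1/2}$. Here $c_2>0$ can be chosen uniformly for $t_0$ in a compact subset of $T$. It follows that

$$\mathcal E_n(\mathbf P_{t_0+sv})\ge r_nh_j/16\tag{14}$$

throughout one of the two intervals $s\in[r_n/2,r_n]$ and $s\in[-r_n,-r_n/2]$.

**Category** The function $t\mapsto\mathcal E_n(\mathbf P_t)$ is continuous, since $\mathbf P_t$ is continuous in total variation and $\Delta_t$ is continuous in the uniform norm. So each set

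$$\bigcup_{n\ge m}\{t:\mathcal E_n(\mathbf P_t)>\kappa_n\}$$

is open. By (14) and $\kappa_n=o(n^{-1/2})$, its closure contains every kink. Kinks are dense in $T$, so Baire's theorem proves (c).

**Dimension** We use the mass transference principle (Beresnevich and Velani [2006]) in the following form. Let $\ell_i\to0$ and $0<\beta'<1$. If every point of an interval $I$ lies in infinitely many intervals $B(x_i,\ell_i^{\beta'})$, then the points of $I$ lying in infinitely many $B(x_i,\ell_i)$ form a set of dimension at least $\beta'$.

Let $I\subset O$ be a nondegenerate compact segment parallel to $v$, parametrized by $s$. Fix $0<\beta'<\beta<2\alpha-1$, and put $n_j=\lceil2^{2j/\beta}\rceil$. For each large $j$, choose finitely many kinks of level $j$ in $I$ so that every point of $I$ is within $2C_12^{-j}$ of one of them. Next to each, (14) supplies an interval of radius $r_{n_j}/4\asymp2^{-j/\beta}$ on which

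$$\mathcal E_{n_j}\ge c_3\,n_j^{-(1+\beta)/2}/j^2\ge n_j^{-\alpha}.$$

Raising the radii to the power $\beta'$ makes them much larger than $2^{-j}$, so the enlarged intervals cover $I$ for every large $j$. Mass transference gives $\dim(S_\alpha\cap I)\ge\beta'$. Letting $\beta'$ increase, we get $\dim(S_\alpha\cap I)\ge2\alpha-1$.

Finally, if a set in $\mathbb R^D$ has zero $(D-1+\beta)$-dimensional Hausdorff measure, then almost every line parallel to $v$ meets it in zero $\beta$-dimensional measure (Mattila [1995], Theorem 7.7). Every such line through $O$ meets $S_\alpha\cap O$ in dimension at least $2\alpha-1$. Hence $\dim(S_\alpha\cap O)\ge D-1+(2\alpha-1)$, which proves (b). □

### Proof of Theorem 3 [Certified Truncation]

By the definitions of $\Gamma$ and $\omega$,

$$\omega_Q(\Gamma^{-1/2})=\varepsilon.\tag{15}$$

The space $\mathscr C$ is connected and has $\rho$-diameter $\sqrt{kd}\ge\sqrt2$. So some $c$ has $\rho(c,c^\star)=\sqrt\varepsilon$, and (2) gives $\Gamma\ge1/(4\varepsilon)$.

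**Validity** The algorithm stops because $\hat\varepsilon_i\le\lambda_i\sqrt{kd}\to0$. By Lemma 1 and a union bound, with probability at least $1-\delta$ we have $\Lambda_{n_i}\le\lambda_i$ for all $i$. On this event, at every stage,

$$\Delta_Q(\hat c)\le R_{n_i}(\hat c)-R_{n_i}(c^\star)+\lambda_i\rho(c^\star,\hat c)\le\hat\varepsilon_i.$$

**Number of samples** Put $\lambda=\Gamma^{-1/2}/8$, and suppose that $\lambda_i\le\lambda$ and $\Lambda_{n_i}\le\lambda$. The triangle inequality, (3), convexity and (15) give

$$\begin{aligned}\hat\varepsilon_i&\le\Delta_Q(\hat c)+2\lambda\rho(\hat c,c^\star)+\max_c\big[2\lambda\rho(c,c^\star)-\Delta_Q(c)\big]\\&\le4\omega_Q(2\lambda)\le\omega_Q(8\lambda)=\varepsilon.\end{aligned}$$

Let $i_0$ be the first index with $\lambda_i\le\lambda$. The sequence $\lambda_i$ decreases and the $n_i$ double, so Lemma 1 yields

$$\mathbf EN\le n_{i_0}+\sum_{i\ge i_0}2n_{i+1}e^{-n_i/(64C_0^2\Gamma)}\le n_{i_0}+C\Gamma.$$

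Minimality of $i_0$, or $\Gamma\ge1/(4\varepsilon)$ if $i_0=1$, gives $n_{i_0}\le C\Gamma\log(2i_0^2/\delta)$. Since $n_{i_0}\ge2^{i_0}/\varepsilon$, this implies $i_0\le C[\log(16+\varepsilon\Gamma)+\log(1/\delta)]$. Substituting back proves (a).

**Lower bound** Let $Q=\mathbf P_t$. By (15) and convexity, $\omega_t(3\Gamma^{-1/2})\ge3\varepsilon$. Lemma 3 supplies a vector $u$ of length $3A\Gamma^{-1/2}\le6A\sqrt\varepsilon$ such that

$$2V(t)-V(t+u)-V(t-u)\ge3\varepsilon.$$

For small $\varepsilon$, both $p_{t+u}$ and $p_{t-u}$ are at least $\frac12\min_Kp_t$. For every $c$,

$$\Delta_{t+u}(c)+\Delta_{t-u}(c)=2R_t(c)-V(t+u)-V(t-u)\ge3\varepsilon.$$

So for one $t'\in\{t+u,t-u\}$, the event $F$ that the output has $\Delta_{t'}>\varepsilon$ has probability at least $1/2$ under $\mathbf P_t$. Validity gives it probability at most $\delta$ under $\mathbf P_{t'}$.

The sequential change-of-measure inequality (Kaufmann et al. [2016], Lemma 1) states that $\mathbf EN\cdot\mathrm{KL}(\mathbf P_t\|\mathbf P_{t'})$ is at least the binary relative entropy between these two probabilities of $F$. The latter is at least $\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$. By (5),

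$$\mathrm{KL}(\mathbf P_t\|\mathbf P_{t'})\le\frac{18A^2}{\Gamma\min_Kp_t}.$$

This proves (b).

**Typical parameters** If $M(t)<\infty$, then (8) and $(\varepsilon+\Delta)^2\ge4\varepsilon\Delta$ give $\Gamma\le M(t)/\varepsilon$. Together with (7) and $\Gamma\ge1/(4\varepsilon)$, this proves (c). □

### Proof of Proposition 2 [Reweighting]

Now $\psi_i(c)=\int f_c\,\phi_i\,d\mathbf P$. It is $C^1$ at distinct centers because hyperplanes are null. Inequalities (5) and (6) hold with $\min_Kp_t$ replaced by $1/2$.

Let $\mathscr C_0$ consist of the optimal centers of all distributions $Q$ with $\frac12\mathbf P\le Q\le\frac32\mathbf P$. This set is compact and does not depend on $L$. Its members have distinct centers in the interior of $K$, and their cells have positive $\mathbf P$-mass.

Suppose that (4) fails for every degree $L$ and every $A$. For each $L$, choose a pair for which $|\psi(c)-\psi(b)|/\rho(c,b)<1/L$. The limiting argument of Lemma 2 gives a bounded function $g$ that is nonconstant in $L^2(\mathbf P)$, again because hyperplanes are null and cells have positive mass. But $g$ is orthogonal to every centered polynomial, which contradicts the density of polynomials in $L^2(\mathbf P)$.

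Hence (4) holds for some degree, and therefore for all larger degrees. It implies that $\psi'$ is injective on $\mathscr C_0$. The proofs of Theorem 1, Theorem 2(a) and Theorem 3 use no other property of the family. □
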